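# The Number of Solutions of the Chebyshev Hyperplane Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chebyshev hyperplane optimization problem (CHOP) asks for a hyperplane minimizing the maximum Euclidean distance to $m$ given points that affinely span $\mathbb R^n$. Generically its solution is unique. We ask how many solutions there can be, for fixed $n\ge2$ and large $m$. For $n=3$ the maximum number of global minima is superlinear but subquadratic: it is $\Omega(m\log m/\log\log m)$, and $O(m^{3/2+\varepsilon})$ for every $\varepsilon>0$. For even $n$ it is $\Theta(m^{n/2})$. For every odd $n\ge3$ it is $\Omega(m^{(n-1)/2}\log m/\log\log m)$. The maximum number of local minima is $\Theta(m^{\lceil n/2\rceil})$.

**Mathematics Subject Classifications (2020).** 52C10, 90C26, 41A50.

**Key words:** Global optimization, Chebyshev approximation, width of a point set, incidences.

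## 1. Introduction

Fix $n\ge2$, and let $Y\subset\mathbb R^n$ consist of $m$ points which do not all lie in one hyperplane. Still and Streng [14] studied the problem

$$\text{(CHOP)}\qquad \min_{c\ne0,\ \alpha}\ \max_{y\in Y}\ \frac{|c^Ty-\alpha|}{\|c\|}$$

and its equivalent concave form

$$\text{(P)}\qquad \min\,-c^Tc\quad\text{subject to}\quad |c^Ty-\alpha|\le1,\quad y\in Y.$$

Eliminating $\alpha$ from (CHOP) leads to the minimization of $W(c)/\|c\|$, where

$$W(c)=\max_{y\in Y}c^Ty-\min_{y\in Y}c^Ty .$$

The minimum value is the *width* of $Y$. The global minima of (CHOP) are the middle hyperplanes of the thinnest slabs containing $Y$. We always count minima as hyperplanes.

By [14, Theorem 1], every local minimum is strict, so there are finitely many. By [14, Theorem 3], the global minimum is unique for generic $Y$. These results leave open how badly uniqueness can fail. Let $L(n,m)$ and $G(n,m)$ be the largest possible numbers of local and of global minima.

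Regular polygons in orthogonal planes suggest that $G(n,m)$ has order $m^{\lfloor n/2\rfloor}$. This turns out to be true exactly when $n$ is even. Our main result is that in three dimensions

$$\Omega\Big(\frac{m\log m}{\log\log m}\Big)\le G(3,m)\le O(m^{3/2+\varepsilon})\quad\text{for every }\varepsilon>0, \tag{1}$$

whereas $L(3,m)=\Theta(m^2)$. Thus the number of exact ties can exceed any fixed multiple of the $3m$ available coordinates, but it stays far below the possible number of local minima.

In Section 2 we determine the order of $L(n,m)$ for all $n$, and that of $G(n,m)$ for even $n$. In Section 3 we prove the lower bound in (1) and its analogue for all odd $n$, by converting incidences of points and lines in the plane into global minima. Section 4 contains an algebraic obstruction for lines at distance one. From it we derive the upper bound in Section 5. We do not determine the exact order of $G(n,m)$ for odd $n$.

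The corresponding questions for the *maxima* of $W(c)/\|c\|$ are well studied. Global maxima are diameters of $Y$. In $\mathbb R^3$ there are at most $2m-2$ of them, as conjectured by Vázsonyi and proved by Grünbaum, Heppes and Straszewicz (see [3]). By (1), no linear bound holds for the width. Local maxima are the strict double-normal pairs of [12].

For minima, the closest earlier work is algorithmic. Houle and Toussaint [10] reduced the computation of the width in $\mathbb R^3$ to $O(m^2)$ candidate slabs, and we know of no better earlier bound for $G(3,m)$. One thinnest slab can be found in time $O(m^{8/5+\varepsilon})$ [6] and in expected time $O(m^{3/2+\varepsilon})$ [2]. These algorithms do not bound the number of ties, but we use their decomposition scheme in Section 5.

## 2. The Number of Local Minima

Adding points of $\operatorname{conv}Y$ to $Y$ does not change $W$. So for lower bounds it suffices to use at most $m$ points.

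Let $\Pi\subset\mathbb R^2$ be the vertex set of a regular $2\mu$-gon, $\mu\ge2$, with center $0$ and inradius $r_\Pi$. Its support function satisfies

$$h(z):=\max_{y\in\Pi}z^Ty\ \ge\ r_\Pi\|z\|, \tag{2}$$

with equality along the $2\mu$ outer edge normals. We place such polygons in orthogonal planes, as in the construction of Lenz for unit distances (see [3]).

We also need the following part of [14, Theorem 1]. For each local minimizer $(c^*,\alpha^*)$ of (P) there is $\gamma>0$ such that all nearby feasible points satisfy

$$\|c\|^2\le\|c^*\|^2-\gamma\|(c,\alpha)-(c^*,\alpha^*)\| . \tag{3}$$

**THEOREM 1.** *For fixed $n\ge2$ we have $L(n,m)=\Theta(m^{\lceil n/2\rceil})$. If $n$ is even, then also $G(n,m)=\Theta(m^{n/2})$.*

*Proof.* The feasible set of (P) is a polytope of dimension $n+1$ with at most $2m$ facets. A strict local minimizer of a concave function on it is a vertex. By the Upper Bound Theorem [11] there are $O(m^{\lfloor(n+1)/2\rfloor})$ vertices. This gives both upper bounds.

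For $n=2k$, put a copy of $\Pi$ into each factor of $(\mathbb R^2)^k$. For $c=(z_1,\dots,z_k)$, (2) gives
$$W(c)=2\max_i h(z_i)\ge 2r_\Pi\|c\|/\sqrt k .$$
Equality holds for $(2\mu)^k$ unit vectors. This settles the even case.

For $n=3$, take the points $(\delta i,\,0,\,1-\delta^2i^2/2)$ and $(0,\,-\delta i,\,\delta^2i^2/2)$, $i=0,\dots,\mu$, with $\delta>0$ small. For $s,t=O(\delta)$,

$$W(s,t,1)=1+\chi(s)+\chi(t),\qquad \chi(s)=\max_{0\le i\le\mu}\big(\delta is-\delta^2i^2/2\big). \tag{4}$$

At each of its $\mu$ breakpoints $s^*=\delta(i-\frac12)$, the function $\chi$ has the one-sided slopes $s^*\pm\delta/2$. Let $s^*,t^*$ be breakpoints, and let $\lambda=1+O(\delta^2)$ be the value of $W(c)/\|c\|$ at $(s^*,t^*,1)$. There the gradient of $\lambda\|(s,t,1)\|$ is $(s^*,t^*)+O(\delta^3)$. Hence $W(s,t,1)-\lambda\|(s,t,1)\|$ has a strict local minimum with value $0$ at $(s^*,t^*)$. We obtain $\mu^2$ local minima from $2\mu+2$ points.

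The remaining odd dimensions follow from the inequality
$$L(n+2,m+2\mu)\ge2\mu L(n,m).$$
To prove it, assume $0\in\operatorname{int}\operatorname{conv}Y$. Then feasible points of (P) satisfy $|\alpha|\le1$, strictly if $c\neq0$. A point $(c,z,\alpha)$ is feasible for the set $(Y\times\{0\})\cup(\{0\}\times\Pi)$ if and only if $(c,\alpha)$ is feasible for $Y$ and $h(z)\le1-|\alpha|$. In that case
$$\|c\|^2+\|z\|^2\le\|c\|^2+(1-|\alpha|)^2/r_\Pi^2 .$$
The last term is Lipschitz in $\alpha$ with constant $2/r_\Pi^2$. For large $r_\Pi$, (3) shows that the right-hand side has a local maximum at every local minimizer of the old problem (P). At each of these, $2\mu$ choices of $z$ give equality. $\square$

**REMARK 1.** Strict local minima survive small perturbations of $Y$ (cf. [14, Section 3]). So the order $m^{\lceil n/2\rceil}$ is also attained by generic problems, whose global minimum is unique.

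## 3. Point Sets with Many Global Minima

A *configuration* in the $(X,A)$-plane consists of

- finitely many distinct points $p_i=(X_i,A_i)$,
- finitely many lines $\ell_j:\ A=M_jX-B_j$ with distinct slopes,
- a set $E$ of pairs $(i,j)$ with $p_i\in\ell_j$, called *marks*, in which every point and every line occurs.

We associate with each line and each point a closed interval,
$$U_j=\operatorname{conv}\{X_i\mid(i,j)\in E\},\qquad V_i=\operatorname{conv}\{M_j\mid(i,j)\in E\}.$$
The configuration is called *admissible* if it satisfies the condition

**C:** *If $(i,j)\notin E$, $X_i\in U_j$ and $M_j\in V_i$, then $p_i$ lies strictly below $\ell_j$.*

Condition C is preserved by translations and by the maps $(X,A)\mapsto(X,\lambda A+\beta X)$ with $\lambda>0$. Since the intervals are closed, it is also preserved by all linear maps sufficiently close to the identity.

**LEMMA 1.** *For every integer $q\ge2$ there is an admissible configuration with $q^q$ points, $q^q$ lines and $q^{q+1}$ marks, in which the abscissas $X_i$ are distinct.*

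*Proof.* For $k=1,\dots,q$ we construct an admissible configuration with the following properties.

i. There are $q^k$ lines, all of negative slope, and each has $k$ marks.

ii. There are $kq^{k-1}$ points, all in the half-plane $A\ge0$.

iii. The intersection of each line with the axis $A=0$ is one of its marked points.

In particular, $\ell_j$ meets the axis at the right endpoint $x_j$ of $U_j$. For $k=1$ take $q$ lines of negative slope through the origin.

*Step $k\to k+1$.* Translate the configuration upwards by $\eta>0$. Now $\ell_j$ meets the axis at $x_j'=x_j+\eta/|M_j|$. Choose $\eta$ so small that the numbers $x_j'$ are distinct and no interval $(x_j,x_j']$ contains an abscissa $X_i$.

Take the $q$ images of the translated configuration under the maps
$$(X,A)\mapsto(X,\lambda^aA),\qquad a=1,\dots,q .$$
For large $\lambda$ these copies have no common points, and their slopes lie in $q$ disjoint intervals. The $q$ copies of $\ell_j$ all pass through $(x_j',0)$. Add these $q^k$ points, and mark each with its $q$ lines. Then i–iii hold for $k+1$.

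To check C, let $(p,\ell)$ be an unmarked pair satisfying both interval conditions.

Suppose $p$ is a new point. Since the $x_j'$ are distinct, $p$ lies on the axis strictly to the left of the zero of $\ell$. Hence it lies strictly below $\ell$.

Suppose $p$ belongs to one of the copies. The slope condition forces $\ell$ to belong to the same copy. By the choice of $\eta$, the abscissa of $p$ was in the interval of $\ell$ before that interval was enlarged. So $p$ lies strictly below $\ell$ by induction.

At $k=q$ we have the required numbers. A map $(X,A)\mapsto(X+\beta A,A)$ with small $\beta\ne0$ makes the abscissas distinct. $\square$

Prolonging segments slightly beyond a common point recalls the construction of Wiernik and Sharir [15]. The numerical parameters are those familiar from incidences of points and rectangles [5]. The slope condition in C is what allows us to stack exact copies above one another.

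The next lemma turns marks into global minima.

**LEMMA 2.** *Let an admissible configuration have $p$ points with distinct abscissas, $l$ lines and the set of marks $E$. Let $k\ge0$ and $\mu\ge2$. Then there is a set $Y\subset\mathbb R^{2k+3}$ of width $1$, with at most $3(p+l)+6+2k\mu$ points, for which (CHOP) has at least $|E|(2\mu)^k$ global minima.*

*Proof.* After a translation and a shear we have $0<X_1<\dots<X_p$ and $0<M_1<\dots<M_l$. Fix $R>4\max\{\sqrt{2X_p},\sqrt{2M_l}\}$. In what follows $\delta>0$ is sufficiently small. The constants $\gamma,\gamma'>0$ and the $O$-constants depend only on the configuration and on $R$. Put $\rho=\delta^3$ if $k\ge1$, and $\rho=0$ if $k=0$.

*Step 1: Two convex functions.* Put $\xi_i=\delta^2X_i$ and $\eta_j=\delta^2M_j$. Define nodes $s_i,t_j>0$ by
$$s_i^2=2\xi_i+\xi_i^2+2\delta^4A_i-\rho^2(\tfrac14+\xi_i)^2,\qquad t_j^2=2\eta_j+\eta_j^2+2\delta^4B_j .$$
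This choice gives the exact identity

$$(1+\xi_i+\eta_j)^2-\big[1+s_i^2+t_j^2+\rho^2(\tfrac14+\xi_i)^2\big]=2\delta^4\,(M_jX_i-B_j-A_i). \tag{5}$$

The right-hand side vanishes if $p_i\in\ell_j$ and is positive if $p_i$ is below $\ell_j$. Moreover,
$$s_i=\delta\sqrt{2X_i}+O(\delta^3),\qquad \xi_i=s_i^2/2+O(\delta^4),$$
and similarly for $t_j$ and $\eta_j$. Add the end nodes $s_0=t_0=-R\delta$ and $s_{p+1}=t_{l+1}=R\delta$, with values
$$\xi_0=\xi_{p+1}=\eta_0=\eta_{l+1}=R^2\delta^2/2+\delta^3 .$$
Both sequences of nodes are increasing, with gaps of order $\delta$.

Let $f_0$ be the piecewise linear interpolant of the data $(s_i,\xi_i)$. Its slopes $(s_i+s_{i+1})/2+O(\delta^2)$ increase, so it is the maximum of $p+1$ affine functions. Define $g_0$ from the data $(t_j,\eta_j)$ in the same way.

For $1\le i\le p$ and $1\le j\le l$ put
$$[t_i^-,t_i^+]=\operatorname{conv}\{t_j\mid(i,j)\in E\},\qquad [s_j^-,s_j^+]=\operatorname{conv}\{s_i\mid(i,j)\in E\},$$
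and define the affine functions
$$\varphi_i^\pm(s,t)=\xi_i+s_i(s-s_i)\pm\delta^2(t-t_i^\pm),$$
$$\psi_j^\pm(s,t)=\eta_j+t_j(t-t_j)\pm\delta^2(s-s_j^\pm).$$
They will take care of the pairs about which C says nothing. Let
$$f=1+\max\{f_0(s),\varphi_1^\pm,\dots,\varphi_p^\pm\},\qquad g=\max\{g_0(t),\psi_1^\pm,\dots,\psi_l^\pm\}.$$
For $i'\ne i$ we have
$$\varphi_{i'}^\pm(s_i,t_j)=\xi_i-(s_i-s_{i'})^2/2+O(\delta^3)<\xi_i,$$
and likewise for the $\psi_{j'}^\pm$. Consequently

$$f(s_i,t_j)=1+\xi_i\ \text{ if }M_j\in V_i,\qquad g(s_i,t_j)=\eta_j\ \text{ if }X_i\in U_j. \tag{6}$$

*Step 2: The main inequality.* Put $S=[-R\delta,R\delta]^2$ and
$$\nu_\rho(s,t)=\sqrt{1+s^2+t^2+\rho^2\big(f(s,t)-\tfrac34\big)^2}.$$
We claim that

$$f+g\ge\nu_\rho\ \text{ on }S,\quad\text{with equality at }(s_i,t_j)\text{ for }(i,j)\in E. \tag{7}$$

The equality follows from (5) and (6). For the inequality let $(s,t)\in S$, let $s_i$ and $t_j$ be nearest nodes, and put $\Delta=|s-s_i|+|t-t_j|$.

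Between $s_i$ and an adjacent node $s_{i'}$, the function $f_0(s)-s^2/2$ is the sum of $|s-s_i||s-s_{i'}|/2$ and an affine function of slope $O(\delta^2)$. Therefore
$$f_0(s)-s^2/2\ \ge\ \xi_i-s_i^2/2+2\gamma\delta|s-s_i|,$$
and the same holds for $g_0$. On $S$ the function $\nu_\rho-1-(s^2+t^2)/2$ is $O(\delta^4)$ and has Lipschitz constant $O(\delta^3)$. It follows that

$$(f+g-\nu_\rho)(s,t)\ \ge\ \kappa_{ij}+\gamma\delta\Delta,\qquad \kappa_{ij}:=1+\xi_i+\eta_j-\nu_\rho(s_i,t_j). \tag{8}$$

If one of the two nodes is an end node, then $\kappa_{ij}\ge\delta^3-O(\delta^4)>0$. Otherwise $\kappa_{ij}=O(\delta^4)$, and there are three cases.

- If $\Delta\ge\delta^{5/2}$, the right-hand side of (8) is positive.
- If $X_i\in U_j$ and $M_j\in V_i$, then $\kappa_{ij}\ge0$ by C, (5) and (6).
- In the remaining case $\Delta<\delta^{5/2}$ and, say, $M_j\notin V_i$. For one of the two signs we have $\pm(t-t_i^\pm)\ge\gamma'\delta$. Hence
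$$f\ge1+\varphi_i^\pm\ge1+s^2/2+\gamma'\delta^3-O(\delta^4),\qquad g\ge g_0\ge t^2/2-O(\delta^4).$$
So $f+g>\nu_\rho$. If instead $X_i\notin U_j$, we use $\psi_j^\pm$ and $f_0$.

This proves (7).

*Step 3: The point set.* We write $\mathbb R^{2k+3}=\mathbb R^3\times(\mathbb R^2)^k$. The set $Y$ contains the following points of $\mathbb R^3\times\{0\}$:

- $(y_1,y_2,y_3)$, for each of the $3p+1$ affine functions $y_1s+y_2t+y_3$ whose maximum is $f$;
- $-(y_1,y_2,y_3)$, for each of the $3l+1$ affine functions whose maximum is $g$;
- the four points $(\pm\frac1{R\delta},0,\frac12)$ and $(0,\pm\frac1{R\delta},\frac12)$.

If $k\ge1$, then for each of the $k$ planes $Y$ also contains a copy of $\Pi$ parallel to that plane, centered at $(0,0,\frac34,0,\dots,0)$, with $r_\Pi=\sqrt k/\rho$.

Let $c=(s,t,1,z)$ with $z=(z_1,\dots,z_k)$. Put $\zeta=\max_a h(z_a)$, or $\zeta=0$ if $k=0$. By (2), $\|z\|\le\rho\zeta$. If $(s,t)\in S$, then (7) gives
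$$W(c)\ge f+g+\max\{0,\zeta-f+\tfrac34\}\ge\nu_\rho+\rho\max\{0,\zeta-f+\tfrac34\}\ge\|c\| .$$
If $w:=\max\{|s|,|t|\}>R\delta$, then
$$W(c)\ge\max\Big\{\frac{2w}{R\delta},\,2\zeta\Big\}\ge\frac{3w}{2R\delta}+\frac\zeta2\ge1+2w+\rho\zeta\ge\|c\| .$$
By homogeneity, symmetry and continuity, $W(c)\ge\|c\|$ for all $c$.

Now let $(i,j)\in E$ and $(s,t)=(s_i,t_j)$. Choose each $z_a$ along an edge normal of $\Pi$, with $h(z_a)=\frac14+\xi_i$. Then $\|c\|=\nu_\rho(s_i,t_j)$.

The values $c^Ty$ are $1+O(\delta^2)$ on the first group of points and $O(\delta^2)$ on the second. They lie in $[\frac14,\frac34]$ on the third group and in $[\frac12-\xi_i,1+\xi_i]$ on the polygons. So their maximum is $f=1+\xi_i$ and their minimum is $-g$. By (7), $W(c)=\|c\|$. These $|E|(2\mu)^k$ vectors $c$ are pairwise non-parallel. $\square$

**THEOREM 2.** *For fixed odd $n\ge3$,*
$$G(n,m)=\Omega\Big(m^{(n-1)/2}\,\frac{\log m}{\log\log m}\Big).$$

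*Proof.* Write $n=2k+3$ and let $m$ be large. Let $q$ be the largest integer with $24q^q\le m$, so that $q\sim\log m/\log\log m$. Take $\lfloor m/(24q^q)\rfloor$ copies of the configuration of Lemma 1. Translate and shear them so that their ranges of abscissas are disjoint and their ranges of slopes are disjoint. The union is admissible, and it satisfies $3(p+l)\le m/4$ and $|E|\ge qm/48$. Apply Lemma 2 with $\mu=\lfloor m/(4k+4)\rfloor$. $\square$

## 4. Lines at Unit Distance

The $\mu^2$ local minima in (4) come from two families of edges, each edge of one family being paired with each edge of the other. We now show that a large pattern of this kind cannot consist of exact ties. Two results from algebraic geometry will be used.

*Bézout Inequality* [9]: The common zero set in $\mathbb C^N$ of any family of polynomials of degree at most $d$ has at most $d^N$ irreducible components.

*Unit Theorem* (Rosenlicht [13]): If $T$ and $T'$ are irreducible complex varieties, then every regular function without zeros on $T\times T'$ is the product of a function on $T$ and a function on $T'$.

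**THEOREM 3.** *Let $\ell_1,\dots,\ell_{129}$ and $\ell'_1,\dots,\ell'_{129}$ be lines in $\mathbb R^3$ such that $\ell_i$ and $\ell_j'$ are skew and at distance $1$ for all $i,j$. Then two of these pairs have parallel common perpendiculars.*

*Proof.* Suppose not. Then no two of the $\ell_i$ are parallel, and no two of the $\ell'_j$.

Represent the line through a point $y$ with unit direction $d$ by $x=(d,v)\in\mathbb R^6$, where $v=y\times d$. Two skew lines have distance $|d^Tv'+v^Td'|/\|d\times d'\|$, and $\|d\times d'\|^2=1-(d^Td')^2$. Define on $\mathbb C^6\times\mathbb C^6$ the bilinear forms
$$Z_\pm(x,x')=d^Td'\pm\sqrt{-1}\,(d^Tv'+v^Td').$$
Then all our pairs $(x_i,x_j')$ satisfy

$$Z_+(x,x')\,Z_-(x,x')=1. \tag{9}$$

This equation is quadratic in each argument. Hence the set of all $x'\in\mathbb C^6$ which satisfy (9) with every $x_i$ has at most $64$ irreducible components. One of them, $T'$, contains three of the $x'_j$. Likewise, the set of all $x$ which satisfy (9) with every $x'\in T'$ has a component $T$ containing three of the $x_i$. We number these lines $1,2,3$ on both sides.

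By (9), $Z_+$ has no zero on $T\times T'$. The Unit Theorem gives complex numbers $\omega_i,\omega'_j$ with
$$Z_+(x_i,x'_j)=\omega_i\omega_j',\qquad i,j\le3.$$
Since the $x_i$ and $x_j'$ are real, (9) shows that these products have modulus $1$. After rescaling, $|\omega_i|=|\omega'_j|=1$. Taking real parts, we find unit vectors $a_i,b_j\in\mathbb R^2$ with

$$d_i^Td'_j=a_i^Tb_j,\qquad i,j\le3. \tag{10}$$

The matrix (10) is singular. So one of the two triples of directions, say $d_1,d_2,d_3$, spans only a plane $\Lambda$. Write $d_3=\lambda_1d_1+\lambda_2d_2$, where $\lambda_1\lambda_2\ne0$.

If the $b_j$ were all parallel, then by (10) three unit vectors $\pm d'_j$ would have the same orthogonal projection onto $\Lambda$. At most two unit vectors have a given projection, so two of the $\ell_j'$ would be parallel. Hence the $b_j$ span $\mathbb R^2$, and (10) gives $a_3=\lambda_1a_1+\lambda_2a_2$.

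Comparing $\|a_3\|^2$ with $\|d_3\|^2$ yields $a_1^Ta_2=d_1^Td_2$. Thus $d_1\mapsto a_1$, $d_2\mapsto a_2$ defines an isometry $\Lambda\to\mathbb R^2$. By (10) it maps the projection of $d'_j$ to the unit vector $b_j$, and therefore $d_j'\in\Lambda$. All nine common perpendiculars are then orthogonal to $\Lambda$, a contradiction. $\square$

## 5. An Upper Bound in Three Dimensions

In this section $n=3$, and $Y$ is scaled to have width $1$. For $\theta\in\mathbb R^2$ and $c=(\theta,1)$ put
$$f(\theta)=\max_{y\in Y}c^Ty,\qquad g(\theta)=-\min_{y\in Y}c^Ty,\qquad \nu(\theta)=\sqrt{1+\|\theta\|^2}.$$
Then $f+g\ge\nu$. The domains of linearity of $f$ form a subdivision of the plane with $O(m)$ vertices and edges, and so do those of $g$. We call their edges *red* and *blue*, respectively. Each of them corresponds to an edge of $\operatorname{conv}Y$.

After a generic rotation of $Y$, no red or blue edge is vertical and no global minimum has $c_3=0$. The global minima are then exactly the points where $f+g=\nu$.

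Only $O(m)$ of these points are vertices of one of the subdivisions. Each of the others is a transversal crossing of a red and a blue edge. Indeed, otherwise $f+g$ would be affine on a short segment centered at the point, which is incompatible with $f+g\ge\nu$ and the strict convexity of $\nu$.

Let $\Gamma$ be the bipartite graph which joins a red and a blue edge if they cross, in their relative interiors, at a global minimum. The two corresponding edges of $\operatorname{conv}Y$ span skew lines at distance $1$, with common perpendicular parallel to $(\theta,1)$. Different pairs have different crossing points. So Theorem 3 gives:

$$\Gamma\ \text{ contains no complete bipartite graph }K_{129,129}. \tag{11}$$

A *block* is a pair $(\mathcal R,\mathcal B)$ of a set of red and a set of blue edges such that

- each member of $\mathcal R$ crosses each member of $\mathcal B$;
- all slopes in one of the two sets exceed all slopes in the other.

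The next lemma is the hereditary segment tree construction of [7], which was applied to the width in [6, 2]. We include the short proof.

**LEMMA 3.** *The pairs of $\Gamma$ are covered by blocks of total size $\sum(|\mathcal R|+|\mathcal B|)=O(m\log^2m)$.*

*Proof.* Shorten the edges to compact segments, disjoint within each colour, which still contain all crossings of $\Gamma$ in their relative interiors. Build a balanced binary tree on the vertical strips between consecutive endpoints. Each node represents the union of the strips below it.

Call a segment *long* at a node if it spans the strip of that node but not the strip of a parent node. Call it *short* if it has an endpoint in the interior of the strip. Each segment is long or short at $O(\log m)$ nodes.

Two crossing segments both span a leaf containing their crossing. At the highest node above this leaf (possibly the leaf itself) which one of them spans, that one is long and the other is long or short.

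At a fixed node, the long segments of one colour are ordered vertically. Those which a given segment of the other colour crosses inside the strip form an interval in this order. They are crossed either all upwards or all downwards. Split this interval into $O(\log m)$ dyadic intervals, and form one block for each node, colour, dyadic interval and direction of crossing. Every segment then occurs in $O(\log^2m)$ blocks. $\square$

Within a block we use random sampling, following [2]. For the combination of such sampling with an excluded complete bipartite graph, compare [4]. A semialgebraic set is said to have *bounded complexity* if the number and the degrees of its defining polynomials are bounded by a constant. We need two known results.

*Decomposition Theorem* [1]: Let $r$ functions $\mathbb R^3\to\mathbb R$ in general position have semialgebraic graphs of bounded complexity. For every $\varepsilon>0$, the region above all graphs can be decomposed into $O(r^{3+\varepsilon})$ semialgebraic cells of bounded complexity.

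*Net Theorem* [8]: Consider a set system of bounded VC-dimension on $N$ elements, and draw $r\ge2$ elements independently and uniformly. With probability at least $0.9$, every set of the system which misses the sample has $O((N/r)\log r)$ elements.

From now on $(\mathcal R,\mathcal B)$ is a block with $|\mathcal R|,|\mathcal B|\le N$, where $N\geq2$. Neighbours are taken in $\Gamma$. The symbol $O^*$ hides a factor $C_\varepsilon N^\varepsilon$, where $\varepsilon>0$ is arbitrary.

**LEMMA 4.** *Let $\mathcal R'\subset\mathcal R$, $\mathcal B'\subset\mathcal B$ and $D\ge1$. Then the following statements hold, also with the colours exchanged.*

i. *Suppose each member of $\mathcal R'$ has at most $D$ neighbours in $\mathcal B'$. Then $\mathcal R'$ can be split into $O^*((1+|\mathcal B'|/D)^3)$ groups, each of which has altogether $O(D\log N)$ neighbours in $\mathcal B'$.*

ii. *If $D\ge258$, then only $O^*((|\mathcal B'|/D)^3)$ members of $\mathcal R'$ have more than $D/2$ and at most $D$ neighbours in $\mathcal B'$.*

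*Proof.* i: If $|\mathcal B'|<8D$, one group suffices. Otherwise put $r=\lfloor|\mathcal B'|/(4D)\rfloor\geq 2$.

A red edge $e$ lies on a line $\theta_2=a\theta_1+b$, and along $e$ we have $f=\sigma\theta_1+\tau$. We represent $e$ by the point $(a,b,\sigma,\tau)\in\mathbb R^4$. A blue edge $e'$ has corresponding parameters $(a',b',\sigma',\tau')$ with respect to $g$. At their crossing $\theta$, where $\theta_1=(b'-b)/(a-a')$ and $\theta_2=a'\theta_1+b'$, the inequality $f+g\ge\nu$ reads
$$\tau\ \ge\ F_{e'}(a,b,\sigma):=\nu(\theta)-(\sigma+\sigma')\theta_1-\tau' .$$
Equality holds exactly for neighbours.

Suppose, say, that the least red slope $a_0$ exceeds all blue slopes. Replacing $a$ by $\max\{a,a_0\}$ makes $F_{e'}$ a continuous function on all of $\mathbb R^3$, with a semialgebraic graph of bounded complexity. Raise all graphs slightly. Then $e$ lies strictly below the graph of $F_{e'}$ if $e$ and $e'$ are neighbours, and strictly above it otherwise. These relations survive small perturbations, so we may assume general position.

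Draw $r$ members of $\mathcal B'$ at random. A given $e\in\mathcal R'$ has a neighbour in the sample with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half of $\mathcal R'$ lies above all sampled graphs.

To any cell of the complexity occurring in the Decomposition Theorem, associate the set of those $e'\in\mathcal B'$ whose graph passes strictly above some point of the cell. This set system is defined by a semialgebraic relation of bounded complexity, so its VC-dimension is bounded. Hence there is a sample for which both the preceding event and the conclusion of the Net Theorem hold.

Decompose the region above this sample, and group the members of $\mathcal R'$ in it by cells. There are $O^*(r^3)$ groups. The neighbours of a group belong to the set associated with its cell. This set misses the sample, so it has $O(D\log N)$ elements. Repeat the procedure with the members of $\mathcal R'$ not yet covered. After $O(\log N)$ rounds none is left.

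ii: We may assume $|\mathcal B'|>D/2$. Apply i to the members in question. Suppose a group has $u$ members and $v=O(D\log N)$ neighbours. Counting $129$-element sets of neighbours and using (11), we get
$$u\binom{\lceil D/2\rceil}{129}\le128\binom{v}{129}.$$
Hence $u=O(\log^{129}N)$, and ii follows. $\square$

**THEOREM 4.** *For every $\varepsilon>0$ we have $G(3,m)=O(m^{3/2+\varepsilon})$.*

*Proof.* Let $I(\mathcal R',\mathcal B')$ be the number of pairs of $\Gamma$ between $\mathcal R'\subset\mathcal R$ and $\mathcal B'\subset\mathcal B$. Apply Lemma 4-ii with the colours exchanged and with $D=258\cdot2^i$, $i\ge0$. Multiplying by $D$ and summing gives

$$I(\mathcal R',\mathcal B')\le129\,|\mathcal B'|+O^*(|\mathcal R'|^3). \tag{12}$$

Put $D_0=258N^{3/4}$. By Lemma 4-ii, the members of $\mathcal R$ with more than $D_0$ neighbours in $\mathcal B$ contribute
$$\sum_{i\ge1}O^*\big(N^3/(2^iD_0)^2\big)=O^*(N^{3/2})$$
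pairs.

By Lemma 4-i, the other members form $O^*(N^{3/4})$ groups, each with $O^*(N^{3/4})$ neighbours. Subdivide the groups until each has at most $\lceil N^{1/4}\rceil$ members. This requires at most $N^{3/4}$ additional groups. By (12), each group now contributes $O^*(N^{3/4})$ pairs. Thus
$$I(\mathcal R,\mathcal B)=O^*(N^{3/2}).$$

Finally we sum over the blocks of Lemma 3, taking $N=|\mathcal R|+|\mathcal B|$ for each block. Since $\sum N^{3/2+\varepsilon/2}\le(\sum N)^{3/2+\varepsilon/2}$, the graph $\Gamma$ has $O(m^{3/2+\varepsilon})$ edges. The remaining global minima number $O(m)$. $\square$

**REMARK 2.** The proof depends on the exact form of the Euclidean norm through Theorem 3. The function $\chi$ in (4) satisfies $\chi(s)+\delta^2/8\ge s^2/2$ on $[0,\mu\delta]$, with equality at all breakpoints. So if $\nu$ is replaced by its Taylor polynomial $1+\|\theta\|^2/2$, a sum of two convex functions with $\mu+1$ affine pieces each can lie above it on a square and touch it at $\mu^2$ points.

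**REMARK 3.** The gap in (1) remains open. For odd $n\ge5$ our only upper bound is $G(n,m)=O(m^{(n+1)/2})$, from Theorem 1. We do not know whether $G(n,m)=o(L(n,m))$ holds in these dimensions, as it does for $n=3$.
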